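# A SHORT CONVERGENCE PROOF FOR THE MODIFIED DANILIN-PSCHENICHNIJ METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A short, self-contained proof is given of Đuranović-Miličić's convergence theorem for the modified Danilin-Pschenichnij method. The objective function is twice continuously differentiable and strongly convex, the directions are descent directions, and the step is reduced by factors bounded away from 0 and 1. Convergence is proved for all values of the step-size parameters. Superlinear convergence is proved when $\epsilon\delta_2<1/2$, a condition which is weaker than the original one and whose constant cannot be improved.*

*Mathematics Subject Classification*: 90C30

## 1. Introduction

We consider the problem

$$(1)\quad \min\{\varphi(x)\mid x\in R^n\}$$

for a twice continuously differentiable function $\varphi:R^n\to R$ whose Hessian $H$ satisfies, for some $m>0$,

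$$(2)\quad \langle H(x)y,y\rangle\ge m\|y\|^2\quad\text{for all } x,y\in R^n.$$

Đuranović-Miličić [5] combined the Danilin-Pschenichnij directions (see [6]) with a new step-size algorithm. Assuming these to be descent directions, she proved convergence and, under a restriction on the parameters, a superlinear rate. Our purpose is to give a simpler proof of her theorem.

The proof in [5], the only one known to us, quotes lemmas from the literature and then works in two stages. It first analyses the step-size test to obtain convergence. It then uses convergence in a second analysis of the test, to obtain unit steps, and finishes with a separate estimate of the error. The general theory of quasi-Newton methods (see [4]) has the same two stages, since its results on unit steps presuppose convergence.

Here one stage suffices. The steps tend to zero from the outset, so the last *rejected* trial point is close to the current point, whether or not the method converges. One Taylor expansion at that point gives both the lower bound on the step-size and the unit steps. One recursion for the gradient then gives both convergence and its rate. We use no result beyond elementary calculus and linear algebra.

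## 2. Preliminaries

The norm is Euclidean. By (2), the function $\varphi$ is strictly convex and tends to infinity with $\|x\|$. Hence (1) has a unique solution $x^*$, and the set $L=\{x\mid\varphi(x)\le\varphi(x_0)\}$ is compact and convex. For a sequence $\{x_k\}$ we write
$$g_k=\nabla\varphi(x_k),\qquad s_k=x_{k+1}-x_k.$$

The method uses nonzero vectors $r_k\in R^n$ with two properties:

1. The matrices $D_k$ with columns $r_j/\|r_j\|$, $k-n<j\le k$, satisfy $|\det D_k|\ge\epsilon_0$ for all $k\ge n-1$ and a fixed $\epsilon_0>0$.

2. $\|r_k\|\to0$ as $k\to\infty$.

For $k\ge n-1$ the matrix $A_k$, which need not be symmetric, is determined by

$$(3)\quad A_kr_j=\nabla\varphi(x_j+r_j)-\nabla\varphi(x_j),\qquad k-n<j\le k.$$

The following lemma is a form of the known approximation property of these matrices (see [6], and Lemma 1 in [5]). Its proof is the usual one for secant methods (compare Lemma 4 in [3]).

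**Lemma.** *Let $\{x_k\}$ be bounded, let $s_k\to0$, and let $B_k$ be closed balls with centres $x_k$ and radii tending to zero. Then $\max_{z\in B_k}\|A_k-H(z)\|\to0$.*

PROOF. Increase the radius of $B_k$ by $\sum_{k-n<j\le k}(\|s_j\|+\|r_j\|)$. The radii still tend to zero, and $B_k$ now contains the segments $[x_j,x_j+r_j]$, $k-n<j\le k$. Since $H$ is uniformly continuous on bounded sets, $\omega_k=\max_{u,z\in B_k}\|H(u)-H(z)\|\to0$. For $z\in B_k$, (3) gives

$$(A_k-H(z))r_j=\int_0^1\big(H(x_j+\tau r_j)-H(z)\big)r_j\,d\tau,$$

so every column of $(A_k-H(z))D_k$ has norm at most $\omega_k$. Thus $\|A_k-H(z)\|\le\sqrt n\,\omega_k\|D_k^{-1}\|$. The matrices $D_k^{-1}$ are bounded by Cramer's rule, because $D_k$ has unit columns and $|\det D_k|\ge\epsilon_0$. ∎

## 3. Convergence of the modified method

The method of [5] is the iteration

$$(4)\quad x_{k+1}=x_k-\alpha_kp_k,\qquad p_k=A_k^{-1}g_k\quad\text{for } k\ge n-1.$$

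For $k<n-1$ any descent direction may be used, for instance $p_k=g_k$. As in [5], it is assumed that the directions are defined and that

$$(5)\quad t_k:=\langle g_k,p_k\rangle>0\quad\text{for all } k.$$

Fix $0<\epsilon<\frac12$, $0<\delta_1<\delta_2$, and a function $d$ with $\delta_1t\le d(t)\le\delta_2t$ for $t\ge0$. The step-size is found as follows.

*Step 1.* Start from $\alpha=\min\{1,\ d(t_k)/\|p_k\|^3\}$.

*Step 2.* If

$$(6)\quad \varphi(x_k)-\varphi(x_k-\alpha p_k)\ge\epsilon\alpha^2d(t_k),$$

take $\alpha_k=\alpha$. Otherwise reduce $\alpha$ and repeat Step 2.

The manner of reduction is left unspecified in [5]. We give it the usual meaning: each reduction multiplies $\alpha$ by a factor from a fixed interval $[\beta,\beta']\subset(0,1)$. Without some such convention the theorem is false (Remark 3).

**Theorem.** *Let $\varphi$ be twice continuously differentiable and satisfy (2). Let $\{x_k\}$ be generated by (3), (4) and the step-size algorithm just described, and let (5) hold. Then every step-size is found after finitely many reductions, and:*

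1. *$x_k\in L$ for all $k$;*
2. *$\varphi(x_{k+1})<\varphi(x_k)$ for all $k$;*
3. *$x_k\to x^*$, at least as fast as a geometric progression.*

*If moreover $\epsilon\delta_2<\frac12$, then $\alpha_k=1$ for all large $k$ and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$. This is so, in particular, under the conditions of* [5],

$$(7)\quad \delta_1<\delta_2\le\frac{2\delta_1}{1+2\epsilon\delta_1},\qquad 0<\delta_1<\frac1{2\epsilon}.$$

(The bound on $\delta_2$ is written as it is derived in the proof in [5].)

PROOF. *The steps tend to zero.* The left side of (6) is $\alpha t_k+o(\alpha)$ as $\alpha\to0$, so by (5) the reductions terminate. Step 1 ensures $d(t_k)\ge\alpha_k\|p_k\|^3$, and therefore

$$(8)\quad \varphi(x_k)-\varphi(x_{k+1})\ge\epsilon\alpha_k^2d(t_k)\ge\epsilon\|s_k\|^3>0.$$

This proves 1 and 2. Since $\varphi$ is bounded below, it also gives $s_k\to0$.

Let $B_k$ be the closed ball with centre $x_k$ and radius $\|s_k\|/\beta$. By the Lemma there are numbers $\theta_k\to0$ such that

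$$(9)\quad \|A_k-H(z)\|\le\tfrac m2\theta_k\quad\text{for all } z\in B_k.$$

From now on let $k$ be so large that $\theta_k\le1$ and $\|s_k\|<\delta_1m/2$. By (2) and (9),

$$(10)\quad \tfrac m2\|p_k\|^2\le\langle A_kp_k,p_k\rangle=t_k\le\|g_k\|\,\|p_k\|.$$

*The step-size.* Suppose that $\alpha_k<1$. We also have $\alpha_k<d(t_k)/\|p_k\|^3$, since by (10)
$$\alpha_k\|p_k\|=\|s_k\|<\delta_1m/2\le d(t_k)/\|p_k\|^2.$$
So a reduction took place, and the last rejected value $\alpha$ satisfies $\alpha\le1$ and $\alpha\le\alpha_k/\beta$. In particular $x_k-\alpha p_k\in B_k$. The failure of (6), Taylor's formula with an intermediate point $\xi\in B_k$, and (9), (10) give

$$\epsilon\delta_2\alpha^2t_k>\varphi(x_k)-\varphi(x_k-\alpha p_k)=\alpha t_k-\frac{\alpha^2}2\langle H(\xi)p_k,p_k\rangle\ge\alpha t_k-\frac{\alpha^2}2(1+\theta_k)t_k.$$

Dividing by $\alpha t_k$, we obtain

$$(11)\quad \alpha\Big(\epsilon\delta_2+\frac{1+\theta_k}2\Big)>1.$$

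Hence $\alpha_k\ge\beta\alpha\ge c:=\beta/(1+\epsilon\delta_2)$, and the bound $\alpha_k\ge c$ is trivially true when $\alpha_k=1$ as well. If $\epsilon\delta_2<\frac12$, then for large $k$ the inequality (11) contradicts $\alpha\le1$, so that $\alpha_k=1$.

*Convergence and its rate.* Since $g_k=A_kp_k$,

$$g_{k+1}=(1-\alpha_k)g_k+\alpha_k\int_0^1\big(A_k-H(x_k+\tau s_k)\big)p_k\,d\tau.$$

By (9) and (10) the integral has norm at most $\frac m2\theta_k\|p_k\|\le\theta_k\|g_k\|$. Thus

$$(12)\quad \|g_{k+1}\|\le(1-\alpha_k+\theta_k)\|g_k\|.$$

The factor in (12) is eventually at most $1-c/2$, so $g_k\to0$ geometrically. If $\epsilon\delta_2<\frac12$, the factor eventually equals $\theta_k$, so $g_k\to0$ superlinearly. Both statements pass to $x_k-x^*$, because $g_k=\int_0^1H(x^*+\tau(x_k-x^*))(x_k-x^*)\,d\tau$ implies

$$m\|x_k-x^*\|\le\|g_k\|\le M\|x_k-x^*\|,\qquad M=\max_{x\in L}\|H(x)\|.$$

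Finally, (7) gives $2\epsilon\delta_2\le4\epsilon\delta_1/(1+2\epsilon\delta_1)<1$. ∎

**Remark 1.** The individual tools are known. The estimate (8) is taken from [5]. Looking at the last rejected trial is the standard argument for step-size rules of Armijo type [1]; it is used with a cubic decrease condition in [7]. Recursions such as (12) are familiar from damped Newton methods [2], and the constant $\frac12$ is the classical threshold for accepting unit steps [4]. The simplification comes from choosing the ball $B_k$ so that it contains the rejected point. This makes the asymptotically exact estimate (11) available before convergence is known, and removes the need for a second stage.

The two remaining remarks concern the hypotheses and are not part of the proof. In both, $n=1$, $r_k>0$ and $r_k\to0$.

**Remark 2.** *Superlinear convergence can fail whenever $\epsilon\delta_2\ge\frac12$.* Take $d(t)=\delta_2t$, reduction by halving, $0<x_0\le\frac12$, and
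$$\varphi(x)=\tfrac12x^2+x+e^{-x}.$$
Here $x^*=0$, $\delta_2>1$, and $\varphi''(x)=1+e^{-x}$ is strictly decreasing.

If $0<x_k\le\frac12$, then $0<g_k<2x_k$ and $1<A_k<\varphi''(x_k)$, whence $0<p_k<2x_k\le1$. Therefore $d(t_k)/p_k^3=\delta_2A_k/p_k>1$, and the first trial is $\alpha=1$. It is rejected, since for some $\xi<x_k$

$$\varphi(x_k)-\varphi(x_k-p_k)=t_k-\tfrac12\varphi''(\xi)p_k^2<\tfrac12t_k\le\epsilon d(t_k).$$

So $\alpha_k\le\frac12$ and $0<x_{k+1}<x_k$, and the argument repeats. By the Theorem $x_k\to0$, so $A_k\to2$ and
$$x_{k+1}/x_k\ge1-p_k/(2x_k)>1-1/A_k\to\tfrac12.$$

**Remark 3.** *With arbitrary reductions, convergence to $x^*$ can fail even under (7).* Take $\epsilon=\frac14$, $\delta_1=1$, $\delta_2=\frac43$, $d(t)=t$, and
$$\varphi(x)=\tfrac12x^2+(\max\{0,1-2x\})^3.$$
For $\frac12<x_k\le1$ we have $A_k=1$ and $p_k=x_k$. The first trial $\alpha=1$ is rejected, since $\varphi(0)=1>\varphi(x_k)$. Every $\alpha\in(0,1)$ with $(1-\alpha)x_k>\frac12$ satisfies (6), since $\alpha-\alpha^2/2\ge\alpha^2/4$. Unrestricted reductions therefore allow the sequence $x_k=\frac34+\frac1{4(k+1)}$, whose limit is not a stationary point.
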